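# The Exact Replacement for the Finite Length Condition in Steepest Descent Coupled with Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $0\in\dot u(t)+\partial f(u(t),\varepsilon(t))$ in a Hilbert space $H$, where the convex function $f(\cdot,\varepsilon)$ has a minimizer $x(\varepsilon)$ that depends continuously on $\varepsilon$ and tends to $x^*$ as $\varepsilon\to0$. Attouch and Cominetti proved that $u(t)\to x^*$ under strong convexity and a slow parametrization, provided that the optimal path has finite length or moves slowly enough. We show that local quadratic growth and the existence of short curves of approximate minimizers suffice. For functions with prescribed minimizers and prescribed continuous curvature bounds $\beta(\varepsilon)<L(\varepsilon)$, the resulting conditions are also necessary for convergence throughout the class when $\dim H\ge2$. Let $\rho^*$ be the infimum of those $\rho$ for which the tube of radius $2\rho\sqrt{\beta/L}$ around the optimal path contains a curve of finite length near $\varepsilon=0$. The largest value of $\limsup|u(t)-x^*|$, over the class and over all slow parametrizations, equals $\rho^*$ in infinite dimension. In dimension $d\geq 2$ it lies between $\sqrt{1-1/d}\,\rho^*$ and $\rho^*$.

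## 1. Introduction

Let $H$ be a real Hilbert space. A convex problem with many solutions is often replaced by a family of better behaved problems
$$\min\{f(v,\varepsilon):v\in H\},\tag{$P_\varepsilon$}$$
whose solutions $x(\varepsilon)$ select a particular solution $x^*$ as $\varepsilon\to0$. Attouch and Cominetti [2] proposed to reach $x^*$ by decreasing the parameter during the descent:
$$\dot u(t)+\partial f(u(t),\varepsilon(t))\ni0.\tag{DADA}$$
Let $\beta(\varepsilon)$ be a modulus of strong convexity of $f(\cdot,\varepsilon)$, and call the parametrization *slow* if $\int_0^\infty\beta(\varepsilon(t))\,dt=\infty$. For slow parametrizations they proved that $u(t)\to x^*$ in two cases:

* the optimal path has finite length [2, Theorem 3.2];
* its speed in the variable $t$ is $o(\beta(\varepsilon(t)))$ [2, Theorem 3.3].

Attouch, Cabot and Czarnecki [1] later obtained attraction to the optimal path with quadratic growth in place of strong convexity.

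For special schemes the path plays no role. The Tikhonov path may have infinite length [11], yet Cominetti, Peypouquet and Sorin [5] proved that every slow parametrization gives convergence for this scheme. Extensions to two-scale systems are in [1, 3]. In time-varying optimization, tracking errors are bounded in terms of the speed or the length of the path of minimizers, and the bounds are shown to be tight on particular paths [7, 8]. These results do not determine which paths guarantee convergence in a general scheme, and that is the question we address.

The following example shows how the condition number enters.

**Example.** Take $H=\mathbb R^2$, constants $0<\beta<L$, and $\kappa=L/\beta$. Let $O_t$ be the rotation of angle $t\sqrt{\beta L}$, and put
$$A(t)=O_t\operatorname{diag}(\beta,L)O_t^{-1},\qquad x(t)=O_t(0,2).$$
Then $u(t)=O_t(\sqrt\kappa,1)$ solves $\dot u=-A(t)(u-x(t))$. Thus a persistent oscillation of the minimizer can be amplified by a factor of about $\sqrt\kappa/2$.

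This suggests that only oscillations larger than $1/\sqrt\kappa$ should count towards the length of the path. Our main result confirms this. Fix a continuous path $x(\varepsilon)\to x^*$ and continuous bounds $0<\beta(\varepsilon)<L(\varepsilon)$. Consider all $\beta(\varepsilon)$-strongly convex functions with $L(\varepsilon)$-Lipschitz gradient and minimizer $x(\varepsilon)$. If $\dim H\ge2$, then:

> *All trajectories converge to $x^*$, for all such families and all slow parametrizations, if and only if for every $\rho>0$ there is a curve $y(\varepsilon)$ of finite length, defined for small $\varepsilon$, with $|y(\varepsilon)-x(\varepsilon)|\le2\rho\sqrt{\beta(\varepsilon)/L(\varepsilon)}$.*

In infinite dimension the critical value of $\rho$ is exactly the worst asymptotic error (Theorems 3.5 and 4.4). We also obtain the following results.

1. Theorem 3.2 is a convergence criterion for nonsmooth families with local quadratic growth. It contains both theorems of [2] and, for the parametrizations considered here, the subdifferential theorem of [5].
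2. For a prescribed parametrization and $\dim H\ge2$, Theorem 4.5 gives a necessary and sufficient condition for convergence throughout the class above.
3. If $\dim H\ge2$ and no upper curvature bound is imposed, finite length near $\varepsilon=0$ is necessary as well as sufficient (Corollary 4.6).
4. Open Problem 2 of [2], which asks whether $\lim u(t)$ always exists, has a negative answer under the general assumptions of that paper.

The necessity statements concern a class of families. An individual family may converge even when the conditions fail.

The sufficiency proofs compare $u$ with an auxiliary curve, which is $x(\varepsilon)$ in [2] and the constant $x^*$ in [5]. The use of an arbitrary comparison curve is borrowed from online optimization [12]. Shortest curves in a tube are known in statistics as taut strings [6]. For the converse, we turn a dual certificate for the length of the taut string into an adjoint state of (DADA). To our knowledge, these characterizations for an arbitrary given path are new.

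## 2. Standing Assumptions

For $\varepsilon\in(0,1]$, the function $f(\cdot,\varepsilon)$ is proper, lower semicontinuous and convex, with a minimizer $x(\varepsilon)$. The path $x(\cdot)$ is continuous and tends to $x^*$ as $\varepsilon\to0$. We write
$$G(v,\varepsilon)=f(v,\varepsilon)-f(x(\varepsilon),\varepsilon),\qquad \delta(\varepsilon)=\sup_{\varepsilon'\le\varepsilon}|x(\varepsilon')-x^*|.$$
We assume a local version of the growth condition of [1]: there are $R\in(0,\infty]$ and a positive Borel function $\beta$ such that, for small $\varepsilon$,
$$G(v,\varepsilon)\ge\tfrac12\beta(\varepsilon)|v-x(\varepsilon)|^2\quad\text{whenever }|v-x(\varepsilon)|\le R.\tag{Q}$$
With $m(r)=\min\{r,R\}$, convexity then gives, for all $v\in H$,
$$G(v,\varepsilon)\ge\tfrac12\beta(\varepsilon)\,r\,m(r),\qquad r=|v-x(\varepsilon)|.\tag{1}$$

Condition (Q) follows from the hypothesis of [2] that $\partial f(\cdot,\varepsilon)$ is $\beta(\varepsilon)$-strongly monotone on a ball $\{|v|\le K\}$ with $K>|x^*|$. Indeed, take $R=(K-|x^*|)/2$ and $\varepsilon$ small. Run the autonomous steepest descent $v(t)$ for $f(\cdot,\varepsilon)$ from a point of its domain within distance $R$ of $x(\varepsilon)$. The distance $r(t)$ to $x(\varepsilon)$ satisfies $|\dot v|\ge-\dot r\ge\beta r$. The energy identity [4] gives $G(v(0),\varepsilon)\ge\int_0^\infty|\dot v|^2\ge\beta r(0)^2/2$.

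A *parametrization* is a continuous, strictly decreasing map $\varepsilon(\cdot)$ of $[0,\infty)$ onto $(0,1]$. Strictness is not used in Section 3. The parametrization is *slow* if
$$E(t)=\int_0^t\beta(\varepsilon(s))\,ds$$
is finite for all $t$ and tends to $\infty$. We then define the *windows* $I_n=[t_n,t_{n+1}]$ by $E(t_n)=n$. Under time integrals we abbreviate $x(\varepsilon(t))$ and $\beta(\varepsilon(t))$ to $x$ and $\beta$.

A *trajectory* is a locally absolutely continuous function that satisfies (DADA) almost everywhere. As in [2], its existence is taken for granted in the general case.

The length $\ell(y;I)$ of a curve $y:I\to H$ is the supremum of the lengths of its inscribed polygons. Curves are allowed to jump.

**The smooth class.** Let $0<\beta<L$ be continuous on $(0,1]$, and put $\kappa=L/\beta$. We denote by $\mathcal F=\mathcal F(x,\beta,L)$ the class of families such that $f(\cdot,\varepsilon)$ is $\beta(\varepsilon)$-strongly convex, has an $L(\varepsilon)$-Lipschitz gradient, and is minimized at $x(\varepsilon)$. These families satisfy (Q) with $R=\infty$. A member of $\mathcal F$ is called *quadratic* if
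$$f(v,\varepsilon)=\tfrac12\langle A(\varepsilon)(v-x(\varepsilon)),v-x(\varepsilon)\rangle,$$
where $A(\varepsilon)$ is self-adjoint and norm continuous in $\varepsilon$, with $\beta I\le A\le LI$. A quadratic family has a $C^1$ trajectory from every initial point.

## 3. Convergence under a Slow Parametrization

### 3.1. The case of a prescribed parametrization

We begin with a chain rule that allows the comparison curve to jump.

**Lemma 3.1.** *Let $u:[a,b]\to H$ be absolutely continuous, let $y:[a,b]\to H$ have finite length, and let $F:H\to\mathbb R$ be $C^1$ and $1$-Lipschitz. Then*
$$F(u(b)-y(b))\le F(u(a)-y(a))+\ell(y;[a,b])+\int_a^b\langle\nabla F(u-y),\dot u\rangle\,dt.$$

*Proof.* Given a partition $(s_i)$, replace $y$ by $y(s_i)$ on $[s_i,s_{i+1})$. The chain rule on each piece and the Lipschitz bound at the nodes give the inequality with this step function in the integral. As the mesh tends to zero, the step functions converge to $y$ outside a countable set. Dominated convergence completes the proof. ∎

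For a slow parametrization, define
$$\lambda_n=\inf_{y:I_n\to H}\Big\{\ell(y;I_n)+\Big(\int_{I_n}G(y(t),\varepsilon(t))\,dt\Big)^{1/2}\Big\},\qquad\lambda=\limsup_{n\to\infty}\lambda_n.$$
If the integrand is not measurable, the upper integral is meant.

**Theorem 3.2.** *Under the assumptions of Section 2, let the parametrization be slow and suppose that $\lambda<R/32$. Then every trajectory satisfies*
$$\limsup_{t\to\infty}|u(t)-x^*|\le32\lambda.$$
*In particular, $u(t)\to x^*$ in norm if $\lambda_n\to0$.*

*Proof.* Fix $\lambda<\lambda'<R/32$ and let $n$ be large. Choose a curve $y$ on $I_n$, of length $V$, and an integrable function $g\ge G(y(\cdot),\varepsilon(\cdot))$ with $\int_{I_n}g=\eta^2$, such that $\eta>0$ and $V+\eta<\lambda'$. Let $o_n\to0$ denote the oscillation of $x(\varepsilon(\cdot))$ on $I_n$.

Since $\int_{I_n}\beta=1$, we have $g\le\eta^2\beta$ at some time in $I_n$. At that time (1) gives $|y-x|\le\sqrt2\,\eta$, because $2\eta^2<R^2$. Hence $|y-x|\le V+\sqrt2\,\eta+o_n$ throughout $I_n$. Put
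$$F(v)=\sqrt{\eta^2+|v|^2},\qquad r(t)=|u(t)-x(\varepsilon(t))|,\qquad B=V+(1+\sqrt2)\eta+o_n.$$
Then $|F(u-y)-r|\le B$ on $I_n$. The subgradient inequality and (1) give, almost everywhere,
$$\langle\nabla F(u-y),\dot u\rangle\le\frac{G(y,\varepsilon)-G(u,\varepsilon)}{F(u-y)}\le\frac g\eta-\frac\beta2\,\frac{r\,m(r)}{r+B}\le\frac g\eta-\frac\beta2\big(m(r)-B\big).$$
By Lemma 3.1, for $s\le t$ in $I_n$,
$$r(t)+\frac12\int_s^t\beta\,m(r)\le r(s)+D\tag{2}$$
for any $D\ge V+\eta+\frac52B$. For large $n$ we may take $D=8\lambda'$.

Write $r_n=r(t_n)$. By (2), $r\ge r_{n+1}-D$ on $I_n$, and so $m(r)\ge m(r_{n+1})-D$ there. Applying (2) to the whole window, we obtain
$$r_{n+1}+\tfrac12m(r_{n+1})\le r_n+\tfrac32D.\tag{3}$$
For $3D<\rho<R$ this implies $r_{n+1}\le\max\{\rho,\;r_n-(\rho-3D)/2\}$. Thus $\limsup r_n\le3D$, and (2) gives $\limsup r(t)\le4D=32\lambda'$. Let $\lambda'\downarrow\lambda$. ∎

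The choice $y=x\circ\varepsilon$ gives $\lambda_n\le\ell(x\circ\varepsilon;I_n)$. This tends to zero under the hypotheses of either Theorem 3.2 or Theorem 3.3 of [2]. In the latter case we no longer need the strong convexity to be global.

**Corollary 3.3.** *Under the assumptions of Section 2, suppose that for every $\eta>0$ there is a curve $y$ of finite length on some interval $(0,\varepsilon_0]$ with $G(y(\varepsilon),\varepsilon)\le\eta^2\beta(\varepsilon)$. Then, for every slow parametrization, every trajectory converges to $x^*$.*

*Proof.* The lengths $\ell(y\circ\varepsilon;I_n)$, defined for large $n$, are summable. Hence $\lambda\le\eta$ for every $\eta>0$. ∎

**Example (Tikhonov regularization).** Let $f(v,\varepsilon)=f_0(v)+\frac\varepsilon2|v|^2$ and $\beta(\varepsilon)=\varepsilon$, and let $x^*$ be the least norm minimizer of $f_0$. Then
$$G(x^*,\varepsilon)\le\tfrac\varepsilon2\big(|x^*|^2-|x(\varepsilon)|^2\big)=o(\varepsilon).$$
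The constant curve $y=x^*$ therefore recovers the theorem of [5].

### 3.2. The case of an arbitrary slow parametrization

We now work in the class $\mathcal F$. For a positive function $\omega$ on $(0,1]$, let $\rho(\omega)\in[0,\infty]$ be the infimum of those $\rho>0$ for which some curve $y$ of finite length, on some interval $(0,\varepsilon_0]$, satisfies $|y-x|\le\rho\,\omega$. The *critical radius* is
$$\rho^*=\rho\big(2/\sqrt\kappa\big).$$
Two neighbouring weights occur in the proofs:
$$w=\frac{2\sqrt\kappa}{\kappa+1},\qquad\bar w=\frac{2\sqrt\kappa}{\kappa-1}=\frac w{\sqrt{1-w^2}}.$$

**Lemma 3.4.** *We have $\rho(w)=\rho^*=\rho(\bar w)$. Moreover, if $\rho>\rho^*$ and $\gamma>0$, some curve of finite length satisfies $|y-x|\le\min\{\rho w,\gamma\}$ for small $\varepsilon$.*

*Proof.* Since $w\le2/\sqrt\kappa\le\bar w$, we have $\rho(\bar w)\le\rho^*\le\rho(w)$. Let $y$ have finite length, with $|y-x|\le\rho'\bar w$, and let $\rho>\rho'$. Restrict $y$ to a small interval $(0,\varepsilon_0]$ and project it onto the closed ball of centre $x^*$ and radius $\delta(\varepsilon_0)$. This increases neither its length nor $|y-x|$, and now $|y-x|\le2\delta(\varepsilon_0)$.

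Put $w_0=\sqrt{1-(\rho'/\rho)^2}$. Where $w\le w_0$, we have $\rho'\bar w\le\rho w$. Where $w>w_0$, we have $2\delta(\varepsilon_0)\le\rho w$, provided that $\varepsilon_0$ is small. Both assertions follow. ∎

**Theorem 3.5.** *For every family in $\mathcal F$ and every slow parametrization, every trajectory satisfies*
$$\limsup_{t\to\infty}|u(t)-x^*|\le\rho^*.$$

*Proof.* We may assume that $\rho^*<\infty$. Take $\rho>\rho^*$, $\gamma>0$ and $y$ as in Lemma 3.4. Write $p=\nabla f(u,\varepsilon)=-\dot u$ and $r=|u-x|$. The standard inequality for smooth strongly convex functions [9, Theorem 2.1.12] gives
$$\langle p,u-x\rangle\ge\frac{|p|^2+\beta Lr^2}{\beta+L}\ge w\,|p|\,r.$$
Suppose that $|u-y|>\rho+2\gamma$. Then $r>\rho+\gamma$ and $r\ge|u-y|/2$, so
$$\langle p,u-y\rangle\ge\langle p,u-x\rangle-\rho w|p|\ge\Big(1-\frac\rho r\Big)\langle p,u-x\rangle\ge\beta r(r-\rho)\ge\frac{\gamma\beta}2|u-y|.$$
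Apply Lemma 3.1 to $F=\Phi(|\cdot|)$, where $\Phi(\tau)=\sqrt{1+(\tau-\rho-2\gamma)_+^2}-1$. With $\varphi(t)=F(u(t)-y(\varepsilon(t)))$, we obtain for large $s\le t$
$$\varphi(t)+\frac\gamma2\int_s^t\beta\,\Phi'(|u-y|)\le\varphi(s)+\ell\big(y;(0,\varepsilon(s)]\big).$$
Since $\int^\infty\beta=\infty$, it follows that $\liminf\Phi'(|u-y|)=0$, and hence $\liminf\varphi=0$. The last term in the display tends to zero as $s\to\infty$, so $\varphi(t)\to0$. Therefore $\limsup|u(t)-x^*|\le\rho+3\gamma$. Let $\gamma\downarrow0$ and $\rho\downarrow\rho^*$. ∎

**Example (Hölder paths).** The next statement covers paths that have infinite length on every interval.

**Proposition 3.6.** *Suppose that $x$ is Hölder continuous on $(0,1]$ with exponent $\alpha\in(0,1)$, and that $\kappa(\varepsilon)=O(\varepsilon^{-c})$ with $c>0$. If $\alpha>c/(c+2)$, then $\rho^*=0$.*

*Proof.* Since $\alpha/(1-\alpha)>c/2$, we can choose $0<\gamma<\alpha/(1-\alpha)$ with $\alpha(1+\gamma)>c/2$. Put $\varepsilon_k=k^{-1/\gamma}$, and let $y=x(\varepsilon_k)$ on $(\varepsilon_{k+1},\varepsilon_k]$. Then $|y-x|=O(\varepsilon^{\alpha(1+\gamma)})=o(\kappa^{-1/2})$. The length of $y$ is at most a constant times $\sum_k k^{-\alpha(1+\gamma)/\gamma}$, which is finite. ∎

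We show in Section 4.1 that the exponent $c/(c+2)$ is sharp.

## 4. A Dual Approach: Necessity of the Conditions

In this section $d=\dim H\ge2$, and we translate so that $x^*=0$. The restriction on the dimension is needed. In $\mathbb R$ we have $\frac{d}{dt}|u|\le-\beta(|u|-\delta)$ whenever $|u|>\delta$, so all slow trajectories in $\mathcal F$ converge.

We shall construct linear equations
$$\dot u=-A(t)(u-x),\qquad A=A^*,\qquad\beta I\le A\le LI,\tag{4}$$
by prescribing a solution of the adjoint equation.

**Lemma 4.1.** *Let $\zeta:[a,b]\to H$ be absolutely continuous, and suppose that $q=\dot\zeta-\beta\zeta$ satisfies*
$$|q|^2\le(L-\beta)\langle q,\zeta\rangle\quad\text{a.e.}\tag{5}$$
*Then there is a Bochner measurable $A$ as in (4) for which every solution satisfies*
$$\langle u(b),\zeta(b)\rangle-\langle u(a),\zeta(a)\rangle=\int_a^b\langle\dot\zeta,x\rangle\,dt.\tag{6}$$

*Proof.* Put $A=\beta I+q\otimes q/\langle q,\zeta\rangle$ where $q\ne0$, and $A=\beta I$ elsewhere. By (5), $\beta I\le A\le LI$. Since $A\zeta=\dot\zeta$,
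$$\frac d{dt}\langle u,\zeta\rangle=-\langle u-x,A\zeta\rangle+\langle u,\dot\zeta\rangle=\langle x,\dot\zeta\rangle.\qquad∎$$

**Lemma 4.2.** *Let the parametrization be slow, and let $u$ solve (4) on $[0,\infty)$ with $A$ Bochner measurable. Then there is a quadratic family in $\mathcal F$ all of whose trajectories $\tilde u$ satisfy $\tilde u(t)-u(t)\to0$.*

*Proof.* Write $A=\beta I+(L-\beta)P$ with $0\le P\le I$. By local mollification and a partition of unity, there is a continuous $\tilde P$ with $0\le\tilde P\le I$ such that
$$h=(L-\beta)\,\|P-\tilde P\|\,|u-x|$$
is integrable on $[0,\infty)$. The parametrization is a homeomorphism, so $\tilde A=\beta I+(L-\beta)\tilde P$ is a continuous function of $\varepsilon$ and defines a quadratic family. Its trajectories satisfy $\frac d{dt}|\tilde u-u|\le-\beta|\tilde u-u|+h$. The claim follows because $E(t)\to\infty$. ∎

We shall also use the following observation. If $A=\beta I$ on $[t',t]$, then
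$$|u(t)|\le e^{-(E(t)-E(t'))}|u(t')|+\delta(\varepsilon(t')).\tag{7}$$

### 4.1. The worst slow parametrization

Put $\theta=\sqrt{1-1/d}$, with $\theta=1$ if $d=\infty$. We regard the data as functions of $s=1/\varepsilon\in[1,\infty)$, and write $\nu'$ for $d\nu/ds$.

**Lemma 4.3.** *Let $0<\rho<\theta\rho^*$, $K>0$ and $s_0\ge1$. There are an interval $[a,b]\subset(s_0,\infty)$ and a Lipschitz map $\nu:[a,b]\to H$ with $|\nu|=1$ such that*
$$\int_a^b\big(\langle\nu',x\rangle-\rho\bar w|\nu'|\big)\,ds>K.$$

*Proof.* Choose $\rho<\rho_1<\theta\rho^*$, and put
$$\rho_2=\rho_1/\theta,\qquad\alpha=\sqrt{1-(\rho/\rho_1)^2},\qquad M=2K/\alpha.$$
Let $B_s$ be the closed ball of centre $x(s)$ and radius $\rho_2\bar w(s)$.

*Step 1: a finite obstruction.* There are points $s_0<s_1<\dots<s_m$ such that every polygon with successive vertices $y_i\in B_{s_i}$, $1\le i\le m$, has length greater than $M$.

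Suppose not, and consider $\prod_{s>s_0}B_s$, which is compact for the product of the weak topologies. For a finite set $T\subset(s_0,\infty)$, the curves whose polygon along $T$ has length at most $M$ form a nonempty closed subset. These subsets decrease as $T$ grows, so they have a common element. This element is a curve of length at most $M$ with $|y-x|\le\rho_2\bar w$. That contradicts $\rho_2<\rho^*=\rho(\bar w)$.

*Step 2: duality.* The length of the polygon is
$$\max_{|z_i|\le1}\sum_{i=1}^{m-1}\langle z_i,y_i-y_{i+1}\rangle=\max_{|z_i|\le1}\sum_{i=1}^m\langle p_i,y_i\rangle,$$
where $p_i=z_i-z_{i-1}$ and $z_0=z_m=0$. For a continuous bilinear form on two weakly compact convex sets, the minimum and maximum may be interchanged [10]. Hence there are $z_i$ with $|z_i|\le1$ and
$$\sum_i\big(\langle p_i,x(s_i)\rangle-\rho_2\bar w(s_i)|p_i|\big)>M.$$

*Step 3: freeing one direction.* We can arrange that all $z_i$ are orthogonal to a unit vector $k$ and that
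$$\sum_i\big(\langle p_i,x(s_i)\rangle-\rho_1\bar w(s_i)|p_i|\big)>M/2.\tag{8}$$
This is immediate if $d=\infty$. If $d<\infty$, let $k_1,\dots,k_d$ be an orthonormal basis, and let $Q_j$ be the projection onto $k_j^\perp$. Then
$$\frac1d\sum_jQ_jp=\theta^2p,\qquad\frac1d\sum_j|Q_jp|\le\theta|p|.$$
Replace each $z_i$ by $Q_jz_i$ in the left side of (8) and average over $j$. The result exceeds $\theta^2M\ge M/2$, so some $j$ gives (8).

*Step 4: a unit vector field.* Let $z(s)$ move affinely from $z_{i-1}$ to $z_i$ on a short interval around $s_i$, and stay constant between these intervals. Then $|z|\le1$ and $z\perp k$. If the intervals are short enough, (8) and continuity give
$$\int_a^b\big(\langle z',x\rangle-\rho_1\bar w|z'|\big)\,ds>M/2,$$
where $[a,b]\subset(s_0,\infty)$ contains all of them. Set
$$\nu=\alpha z\pm\sqrt{1-\alpha^2|z|^2}\;k,$$
with the sign chosen so that the second term contributes a nonnegative amount to $\int\langle\nu',x\rangle$. We have $|\nu'|\le\alpha|z'|/\sqrt{1-\alpha^2}$, that is, $\rho|\nu'|\le\alpha\rho_1|z'|$. The required integral therefore exceeds $\alpha M/2=K$. ∎

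**Theorem 4.4.** *Let $d\ge2$. There are a quadratic family in $\mathcal F$ and a slow parametrization for which every trajectory satisfies*
$$\liminf_{t\to\infty}|u(t)-x^*|=0,\qquad\limsup_{t\to\infty}|u(t)-x^*|\ge\theta\rho^*.$$
*Consequently, all trajectories converge to $x^*$, for all families in $\mathcal F$ and all slow parametrizations, if and only if $\rho^*=0$. If $d=\infty$, the largest asymptotic error is exactly $\rho^*$.*

*Proof.* If $\rho^*=0$, take $A=\beta I$ and any slow parametrization. Otherwise, choose $0<\rho_j<\theta\rho^*$ with $\rho_j\to\theta\rho^*$. We construct the time $t(s)$, the operator $A$ and the solution of (4) with initial value $0$ on successive intervals of $s$, starting from $b_0=1$. We regard $u$ as a function of $s$.

Suppose that the construction has reached $b_{j-1}$, and put $\delta_j=\sup_{s\ge b_{j-1}}|x(s)|$. Apply Lemma 4.3 with $\rho=\rho_j$, $K=\rho_j+1$ and $s_0=b_{j-1}+1$. This gives a field $\nu$ on an interval $[a_j,b]$.

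On $[b_{j-1},a_j]$ take $A=\beta I$ and let $s$ increase at a small constant speed. By (7), the speed can be chosen so that $t$ and $E$ each increase by at least $1$ and
$$|u(a_j)|\le1/j+\delta_j.\tag{9}$$

On $[a_j,b]$ put
$$\mu=\bar w|\nu'|+\sigma,\qquad g=\langle\nu',x\rangle-\rho_j\mu,$$
where the constant $\sigma>0$ is so small that $\int_{a_j}^bg\ge K$. Let $b_j$ maximize $s\mapsto\int_{a_j}^sg$. Then
$$\int_{a_j}^{b_j}g\ge K,\qquad\int_s^{b_j}g\ge0\quad(a_j\le s\le b_j).\tag{10}$$
On $[a_j,b_j]$ define
$$N(s)=\exp\int_{a_j}^s\mu,\qquad\zeta=N\nu,\qquad\frac{dt}{ds}=\sqrt{\frac{\mu^2+|\nu'|^2}{\beta L}}.$$
This change of time is bi-Lipschitz. Since $\nu'\perp\nu$, we have $|\dot\zeta|=\sqrt{\beta L}\,|\zeta|$. The cosine of the angle between $\dot\zeta$ and $\zeta$ is
$$\frac\mu{\sqrt{\mu^2+|\nu'|^2}}\ge\frac{\bar w}{\sqrt{1+\bar w^2}}=w.$$
Hence $q=\dot\zeta-\beta\zeta$ satisfies
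$$|q|^2-(L-\beta)\langle q,\zeta\rangle=|\dot\zeta|^2+\beta L|\zeta|^2-(\beta+L)\langle\dot\zeta,\zeta\rangle\le0.$$
We may therefore take for $A$ the operator given by Lemma 4.1.

Now $\langle\zeta',x\rangle=N'\langle\nu,x\rangle+N(g+\rho_j\mu)\ge(\rho_j-\delta_j)N'+Ng$. By (10) and integration by parts,
$$\int_{a_j}^{b_j}Ng=\int_{a_j}^{b_j}g+\int_{a_j}^{b_j}N'(s)\Big(\int_s^{b_j}g\Big)ds\ge K.$$
Combining this with (6) and (9), we find
$$N(b_j)\,|u(b_j)|\ge-|u(a_j)|+K+(\rho_j-\delta_j)\big(N(b_j)-1\big)\ge(\rho_j-\delta_j)N(b_j).$$
Thus $|u(b_j)|\ge\rho_j-\delta_j$.

Each of $s$, $t$ and $E$ increases by at least $1$ at every stage, so we have constructed a slow parametrization. Along it, $u(a_j)\to0$ and $\liminf_j|u(b_j)|\ge\theta\rho^*$. Lemma 4.2 gives the quadratic family. The last two assertions follow by combining this with Theorem 3.5. ∎

**Example (spiral paths).** In $\mathbb R^2$, with $a,b,c>0$, take
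$$x(\varepsilon)=\varepsilon^a(\cos\varepsilon^{-b},\sin\varepsilon^{-b}),\qquad\beta=\varepsilon^{1+c},\qquad L=4\varepsilon.$$
The tube is then $|y-x|\le\rho\,\varepsilon^{c/2}$. We claim that
$$\rho^*=\begin{cases}0&\text{if }a>\min\{b,c/2\},\\1&\text{if }a=c/2\le b,\\\infty&\text{if }a<c/2\text{ and }a\le b.\end{cases}$$
For the upper bounds, use $y=x$ when $a>b$, and $y=0$ when $a\ge c/2$. For the lower bounds, let $\varepsilon_k=(k\pi)^{-1/b}$. Every curve in the tube satisfies
$$|y(\varepsilon_k)-y(\varepsilon_{k+1})|\ge\varepsilon_k^a+\varepsilon_{k+1}^a-\rho\big(\varepsilon_k^{c/2}+\varepsilon_{k+1}^{c/2}\big),$$
and $\sum\varepsilon_k^a=\infty$ when $a\le b$.

Consider the case $a=b=c/2$. For $\varepsilon'<\varepsilon$,
$$|x(\varepsilon)-x(\varepsilon')|\le C\min\{\varepsilon^a,(\varepsilon-\varepsilon')/\varepsilon\}\le C(\varepsilon-\varepsilon')^{c/(c+2)}.$$
Hence Proposition 3.6 fails at the critical exponent.

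In the same case, Theorems 3.5 and 4.4 give a quadratic family and a slow parametrization for which every trajectory is bounded and none has a limit. The optimal path is smooth for $\varepsilon>0$. Since $L\to0$, the functions converge to $f\equiv0$ uniformly on bounded sets. All the basic assumptions of [2, Section 2] hold, so Open Problem 2 of [2] has a negative answer in that generality.

### 4.2. Necessity for a prescribed parametrization

For a slow parametrization, put
$$\Lambda_n=\inf_{y:I_n\to H}\Big\{\ell(y;I_n)+\Big(\int_{I_n}L\,|y-x|^2\,dt\Big)^{1/2}\Big\},\qquad\Lambda=\limsup_{n\to\infty}\Lambda_n.$$

**Theorem 4.5.** *Let $d\ge2$ and fix a slow parametrization. Every trajectory of every family in $\mathcal F$ satisfies $\limsup|u(t)-x^*|\le32\Lambda$. There is a quadratic family in $\mathcal F$ all of whose trajectories satisfy*
$$\liminf_{t\to\infty}|u(t)-x^*|=0,\qquad\limsup_{t\to\infty}|u(t)-x^*|\ge\Lambda/28.$$
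*Consequently, a parametrization gives convergence to $x^*$ for all trajectories of all families in $\mathcal F$ if and only if it is slow and $\Lambda_n\to0$.*

*Proof.* The upper bound follows from Theorem 3.2, since $G(y,\varepsilon)\le\frac12L|y-x|^2$. For the lower bound, fix a window $I_n=[a,b]$, and write $\delta=\delta(\varepsilon(a))$ and $M=L-\beta$.

*Step 1: duality.* On the Hilbert space $X=L^2(I_n,M\,dt;H)$, consider the seminorm
$$S(v)=\inf_y\{\ell(y;I_n)+\|v-y\|_X\}\le\|v\|_X.$$
Projecting $y$ onto the ball of centre $0$ and radius $\delta$, and using $\int_{I_n}\beta=1$, we obtain $\Lambda_n\le S(x)+2\delta$.

By the Hahn–Banach and Riesz theorems, there is a function $p$ with $\int|p|^2/M\le1$ such that $\int\langle p,v\rangle\,dt\le S(v)$ for all $v\in X$, with equality at $v=x$. Testing with $v=h\mathbf 1_{[a,t]}$, $h\in H$, shows that $|\int_a^tp|\le1$.

Replace $p$ by zero where $|p|>M$. This changes $p$ by at most $1$ in $L^1$. Next take orthonormal vectors $k_1,k_2$ and split $p$ into its components along $k_1$ and orthogonal to $k_1$. Keep the component that contributes more to $\int\langle p,x\rangle$. We now have, with $k=k_2$ or $k=k_1$,
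$$p\perp k,\quad|p|\le M,\quad\int_a^b\frac{|p|^2}M\le1,\quad\Big|\int_a^tp\Big|\le2,\quad\int_a^b\langle p,x\rangle\ge\frac{\Lambda_n-3\delta}2.$$

*Step 2: the adjoint state.* Put $\bar E=E-n$ and $z(t)=\int_a^te^{-\bar E}p$. Integration by parts gives $|z|\le2$. Define
$$\omega=\frac{2|p|^2}M,\qquad c(t)=\Big(20+2\int_a^t\omega-|z(t)|^2\Big)^{1/2},\qquad\xi=z\pm ck.$$
Then $c\ge4$, $|\xi|\le5$ and $\langle\dot\xi,\xi\rangle=\omega$. Also,
$$|\dot c|=\frac{|\omega-\langle\dot z,z\rangle|}c\le|p|,\qquad\text{so}\qquad|\dot\xi|^2\le2|p|^2=M\langle\dot\xi,\xi\rangle.$$
Therefore $\zeta=e^{\bar E}\xi$ satisfies (5). Moreover,
$$\langle\dot\zeta,x\rangle=\beta e^{\bar E}\langle\xi,x\rangle+\langle p,x\rangle\pm e^{\bar E}\dot c\,\langle k,x\rangle.$$
The first term has integral at least $-5(e-1)\delta$. Choose the sign so that the last term has a nonnegative integral. Lemma 4.1 then gives an operator $A$ on $I_n$ for which
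$$14\,|u(t_{n+1})|+5\,|u(t_n)|\ge\tfrac12\Lambda_n-11\delta.\tag{11}$$

*Step 3: concatenation.* Use this operator on a sequence of windows $I_{n_j}$ with $\Lambda_{n_j}\to\Lambda$, and take $A=\beta I$ elsewhere. By (7), the indices can be chosen inductively, far enough apart, so that the solution starting at $0$ satisfies $u(t_{n_j})\to0$. Then (11) gives $\limsup|u(t)|\ge\Lambda/28$, and Lemma 4.2 gives the quadratic family.

Finally, suppose that the parametrization is not slow, and take $A=\beta I$. The difference of two distinct trajectories is a nonzero multiple of $e^{-E(t)}$, so they cannot both tend to $x^*$. ∎

Removing the upper curvature bound gives the exact form of the two theorems of [2].

**Corollary 4.6.** *Let $d\ge2$, and let $x$ and $\beta>0$ be continuous, with $x(\varepsilon)\to x^*$. Consider all families of proper, lower semicontinuous, $\beta(\varepsilon)$-strongly convex functions minimized at $x(\varepsilon)$.*

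*(a) All their trajectories converge to $x^*$ for all slow parametrizations if and only if $x$ has finite length on some interval $(0,\varepsilon_0]$. Otherwise there are a quadratic family and a slow parametrization for which every trajectory is unbounded.*

*(b) For a given slow parametrization, all their trajectories converge to $x^*$ if and only if $\ell(x\circ\varepsilon;I_n)\to0$.*

*Proof.* In both parts, sufficiency follows from Theorem 3.2 with $y=x\circ\varepsilon$.

(a) Suppose that the length is infinite on every interval $(0,\varepsilon_0]$. Choose disjoint finite sets $C_j\subset(0,1/j)$ along which the inscribed polygon of $x$ has length at least $j$. Choose a continuous $L>\beta$ so large that $\sum_{\varepsilon\in C_j}2/\sqrt{\kappa(\varepsilon)}\le1$ for every $j$. A curve with $|y-x|\le2\rho/\sqrt\kappa$ then has length at least $j-2\rho$ for all large $j$. Thus $\rho^*=\infty$, and Theorem 4.4 applies.

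(b) Suppose that $\ell(x\circ\varepsilon;I_n)>c>0$ for infinitely many $n$. For each such $n$, continuity gives successive disjoint intervals $U_1,\dots,U_m\subset I_n$, of a common length $h$, such that
$$\sum_i|x(\varepsilon(\tau_{i+1}))-x(\varepsilon(\tau_i))|\ge c\quad\text{for all choices of }\tau_i\in U_i.$$
Given a curve $y$ of finite length, choose $\tau_i\in U_i$ at which $|y-x|^2$ does not exceed its mean over $U_i$. The triangle and Cauchy–Schwarz inequalities give
$$c\le\ell(y;I_n)+2\sqrt{m/h}\,\Big(\int_{I_n}|y-x|^2\Big)^{1/2}.$$
Take a continuous $L>\beta$ with $L\ge4m/h$ on each of these windows. Then $\Lambda\ge c$, and Theorem 4.5 applies. ∎

## 5. Appendix

### 5.1. A rate of convergence

When (Q) holds with $R=\infty$, inequalities (2) and (3) require no smallness of $\lambda_n$. Let $o_n$ be the oscillation of $x\circ\varepsilon$ on $I_n$, and put $D_n=8\lambda_n+3o_n$. For large $n$, the distance $r(t)=|u(t)-x(\varepsilon(t))|$ satisfies
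$$r(t_{n+1})\le\tfrac23r(t_n)+D_n,\qquad\sup_{I_n}r\le r(t_n)+D_n.$$
For instance, if $D_n=O(n^{-\gamma})$ with $\gamma>0$, then $r(t)=O(E(t)^{-\gamma})$.

### 5.2. Open questions

1. What is the exact worst asymptotic error in finite dimension? Theorems 3.5 and 4.4 locate it in $[\sqrt{1-1/d}\,\rho^*,\rho^*]$.
2. Is there a comparable characterization when the upper curvature bound depends on the direction?

## References

1. H. Attouch, A. Cabot and M.-O. Czarnecki, Asymptotic behavior of nonautonomous monotone and subgradient evolution equations, *Trans. Amer. Math. Soc.* **370** (2018), 755–790.
2. H. Attouch and R. Cominetti, A dynamical approach to convex minimization coupling approximation with the steepest descent method, *J. Differential Equations* **128** (1996), 519–540.
3. H. Attouch and M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, *J. Differential Equations* **248** (2010), 1315–1344.
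4. H. Brézis, *Opérateurs Maximaux Monotones*, North-Holland, 1973.
5. R. Cominetti, J. Peypouquet and S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, *J. Differential Equations* **245** (2008), 3753–3763.
6. P. L. Davies and A. Kovac, Local extremes, runs, strings and multiresolution, *Ann. Statist.* **29** (2001), 1–65.
7. H. Hadiji, S. Sachs and C. Guzmán, Tracking solutions of time-varying variational inequalities, arXiv:2406.14059.
8. L. Madden, S. Becker and E. Dall'Anese, Bounds for the tracking error of first-order online optimization methods, arXiv:2003.02400.
9. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
10. M. Sion, On general minimax theorems, *Pacific J. Math.* **8** (1958), 171–176.
11. D. Torralba, *Convergence épigraphique et changements d'échelle en analyse variationnelle et optimisation*, Thesis, Université de Montpellier II, 1996.
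12. M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, *Proc. 20th International Conference on Machine Learning* (2003), 928–936.
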